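\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CAL}{\mathrm{CAL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\REM}{\mathrm{REM}}
\newcommand{\BIAS}{\mathrm{BIAS}}
\DeclareMathOperator{\var}{var}

\title{Causal calibration\\ for noncollapsible treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Predictors of the conditional average treatment effect can be calibrated from $\ell$ observations at the rate $\ell^{-2/3}$. Many of the effect measures that trials report, including odds ratios and hazard ratios, are noncollapsible, and for these even the true conditional effect can be miscalibrated. We determine the cost of calibrating such measures while preserving predictive accuracy. For a smooth function of finitely many counterfactual means, under a mild regularity condition, the minimax rate is exactly $\ell^{-4/(6+r)}$, where $r$ is the largest number of principal curvatures of one sign on a level set of the function. This gives $\ell^{-2/3}$ for risk differences and risk ratios, and $\ell^{-4/7}$ for odds ratios. The rate is attained by a doubly-robust method that cancels curvatures of opposite signs. For the difference in medians, the minimax rate is $\ell^{-1/2}$. For the Cox hazard ratio it is $(\log\ell)^{-2}$, and no polynomial rate is possible even when hazards are exactly proportional given the covariates.
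\end{abstract}

\section{Introduction}

A predictor of heterogeneous treatment effects is calibrated if the effect of treatment among the individuals who receive a given prediction equals that prediction. This is the claim that a confirmatory trial in the subgroup would check, and it can be secured even when the effect given all covariates is too complex to learn. \citet{vdl} made this precise for the difference in means. Under a bounded variation condition, their causal isotonic calibrator uses $\ell$ observations to give any predictor of the conditional average treatment effect (CATE) a squared calibration error of order $\ell^{-2/3}$, plus a doubly-robust remainder, at little cost in accuracy. They suggested adapting the strategy to other targets, such as the relative risk.

In practice, effects are often reported as odds ratios, hazard ratios, standardized mean differences, differences in medians or win odds. These measures are noncollapsible: two subgroups can share an effect that their union does not have \citep{greenland,colnet}. Geometrically, their level sets are not convex \citep{richardson}. This obstructs calibration at the population level. An oracle that reports every individual's true conditional odds ratio is generally miscalibrated, and the problem cannot in general be repaired by transforming its output without making it inaccurate. It is therefore natural to ask which effect measures can be calibrated without loss of accuracy, and how much data this takes.

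Existing work does not answer this question. \citet{whitehouse} extend causal calibration to targets that minimize an orthogonal loss, including local average effects and quantiles under treatment. Under their definition the true conditional effect is always calibrated, so for a noncollapsible measure the definition does not concern the effect in the subgroup. Outside causal inference, \citet{noarov} show, under mild conditions, that the true conditional value of a statistic is always calibrated if and only if the statistic has convex level sets. The known remedy for other statistics is to calibrate them jointly with auxiliary ones \citep{jung,noarov}, and \citet{lu} study the sample complexity of this approach for multicalibration. For means, \citet{hu} find the optimal tradeoff between calibration and accuracy in online binary prediction, and \citet{collina} find the sample complexity of multicalibration. Their exponents correspond to the rate $\ell^{-2/3}$.

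We show that the cost of calibration is governed by one integer. If the effect measure is a smooth function of finitely many counterfactual means, let $r$ be the largest number of principal curvatures \emph{of the same sign} at a point of one of its level sets. Under a mild regularity condition, the minimax rate is $\ell^{-4/(6+r)}$, with no logarithmic gap. The number of means does not enter, and neither does the total number of curved directions. The reason is that subgroups whose noncollapsibility biases point in opposite directions can be pooled so that the biases cancel. Our upper bounds are doubly robust, and our lower bounds hold for every procedure, even in randomized trials. We also find the exact rates for two measures that depend on whole outcome distributions. The difference in medians has rate $\ell^{-1/2}$. The Cox hazard ratio has rate $(\log \ell)^{-2}$, so calibrating this single number requires a sample that is exponentially large in the desired precision.

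Section~\ref{sec:setup} formalizes the problem, and Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} gives the general theory, which Section~\ref{sec:examples} applies to common effect measures. All proofs are in Appendix~\ref{app:proofs}.

\section{Statistical Setup}\label{sec:setup}

\subsection{Notation and Definitions}

The data are independent copies of $O=(W,A,Y)\sim P$, consisting of covariates $W$ in an infinite space, a binary treatment $A$ and an outcome $Y$. They are split into a training set $\mathcal E_m$ and a calibration set $\mathcal C_\ell$ of size $\ell\ge 3$. We condition on $\mathcal E_m$ throughout. The symbol $\EE$ denotes expectation over $\mathcal C_\ell$ and any randomness used in fitting.

Let $Y_0,Y_1$ be the potential outcomes, and fix maps $g_0,g_1$ from outcomes into a vector space with norm $|\cdot|$. The \emph{profile} of a subgroup is its mean of $g_0(Y_0)+g_1(Y_1)$. We consider two settings.
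\begin{itemize}
\item In the \emph{finite-dimensional setting}, profiles lie in Euclidean space $\R^d$. For a binary outcome, the maps $g_0(y)=(y,0)$ and $g_1(y)=(0,y)$ give the pair of counterfactual risks.
\item In the \emph{distributional setting}, $g_0(y)=(1\{y\le\cdot\},0)$ and $g_1(y)=(0,1\{y\le\cdot\})$. A profile is the pair $(F_0,F_1)$ of counterfactual distribution functions restricted to $[0,1]$, and $|\cdot|$ is the supremum norm.
\end{itemize}
An \emph{effect measure} is a real function $\Phi$ on a convex set $K$ of profiles.

Write $\pi_0(a\mid w):=P(A=a\mid W=w)$ and $\mu_0(a,w):=E[g_a(Y)\mid A=a,W=w]$. We make the usual assumptions of consistency, positivity and no unmeasured confounding. The profile given $W=w$ is then $\nu_0(w):=\mu_0(0,w)+\mu_0(1,w)$, and the conditional effect is $\tau_0:=\Phi\circ\nu_0$. We are given a black-box predictor $\nu$ of $\nu_0$, and hence an initial effect predictor $\Phi\circ\nu$.

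A predictor may be randomized, meaning that it is a function of $W$ and an independent seed $U$. We put $\norm{f}^2:=E|f(W,U)|^2$.

\subsection{Measuring Calibration and Curvature}

For an effect predictor $\tau$, the effect among individuals who share a prediction is
\[
\gamma_0(\tau):=\Phi\bigl(E[\nu_0(W)\mid\tau(W,U)]\bigr).
\]
We measure calibration and accuracy by
\[
\CAL(\tau):=\norm{\gamma_0(\tau)-\tau}^2,\qquad \MSE(\tau):=\norm{\tau_0-\tau}^2 .
\]
For the CATE, take $g_1(y)=-g_0(y)=y$ and $\Phi(x)=x$. The definitions then agree with those of \citet{vdl}. In general, $\CAL$ is the counterfactual version of the property calibration error of \citet{noarov}.

One could instead compare $\tau$ with $E[\tau_0(W)\mid\tau]$. For nonlinear $\Phi$, however, this is not what a trial in the subgroup estimates. It also cannot be estimated without further assumptions: if $W$ is uniform on a huge set whose points have independently drawn profiles, the data look as though every point had the average profile.

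In the finite-dimensional setting, suppose that $\Phi$ is twice continuously differentiable on an open set $\Omega\supset K$, with nonvanishing gradient. Restrict the quadratic form $\nabla^2\Phi(x)$ to the hyperplane $\nabla\Phi(x)^\perp$, and let $r_+(x)$, $r_-(x)$ and $r_0(x)$ be its numbers of positive, negative and zero eigenvalues. These count the principal curvatures of the level set through $x$ by sign. The \emph{curvature index} of $\Phi$ is
\begin{equation}\label{eq:index}
r:=\max_{x\in\Omega}\,\max\{r_+(x),r_-(x)\}.
\end{equation}
It depends only on the level sets, so it is the same for a ratio and its logarithm.

\subsection{Calibrating Predictors: desiderata and existing methods}\label{sec:desiderata}

A \emph{calibrator} is any procedure that turns $\nu$ and $\mathcal C_\ell$ into an effect predictor $\tau^*$. Following \citet{vdl}, we ask that $\tau^*$ be well calibrated and that it retain the accuracy of the initial predictor. For $\Lambda\ge0$, we combine the two requirements in the minimax risk
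\begin{equation}\label{eq:risk}
\mathcal R_\ell(\Lambda):=\inf_{\text{calibrators}}\ \sup_{\text{trials}}\ \Bigl\{\EE\,\CAL(\tau^*)+\bigl[\EE\,\MSE(\tau^*)-\Lambda\norm{\nu-\nu_0}^2\bigr]_+\Bigr\}.
\end{equation}
Here a \emph{trial} is any pair $(P,\nu)$ with $\pi_0\equiv1/2$ and with $\nu$ and $\nu_0$ taking values in $K$. A larger $\Lambda$ makes the task easier. Our lower bounds hold for every $\Lambda$, and Theorem~\ref{thm:noharm} gives an upper bound with no multiplicative loss.

Isotonic calibration, histogram binning and Platt scaling all transform the scalar prediction $\Phi\circ\nu$. No such method has vanishing risk when $\Phi$ is noncollapsible, as the two-point example of \citet{noarov} shows. Let $\nu=\nu_0$ take two values that have the same effect $v$, and let their mean have effect $v'\ne v$. Any transformation $\tau^*$ of $\Phi\circ\nu$ is independent of $W$. Hence $\gamma_0(\tau^*)=v'$ and $\CAL(\tau^*)+\MSE(\tau^*)\ge(v-v')^2/2$.

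At the other extreme, one can bin all $d$ coordinates of $\nu$ at resolution $\delta$. This has risk of order $\delta^2+\delta^{-d}/\ell$, which gives $\ell^{-2/(2+d)}$. We will see that this rate is never optimal for a smooth effect measure with $d\ge2$.

\section{Causal Balanced Calibration}\label{sec:method}

Fix a resolution $\delta\in(0,1]$. For $v\in\delta\mathbb Z$, call $\{x\in K:v\le\Phi(x)<v+\delta\}$ the \emph{slab at level $v$}. We would like to divide each slab into a few large groups whose mean profiles still have effect close to $v$. We first control the error on one side at a time.

A \emph{$\delta$-scheme} with constant $C_0\ge1$ is a pair $(\mathcal P^+,\mathcal P^-)$ of finite Borel partitions of $K$, each refining the slabs, such that
\begin{align*}
\Phi&\ge v-C_0\delta\quad\text{on the convex hull of each cell of $\mathcal P^+$ at level $v$},\\
\Phi&\le v+C_0\delta\quad\text{on the convex hull of each cell of $\mathcal P^-$ at level $v$}.
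\end{align*}
Its \emph{size} $N$ is the total number of cells. A scheme depends only on $\Phi$, $K$ and $\delta$, and the proof of Theorem~\ref{thm:scheme} constructs one.

Averaging within a cell of $\mathcal P^+$ may overshoot $v$ by a large amount, and averaging within a cell of $\mathcal P^-$ may undershoot it. Algorithm~\ref{alg:balanced} pools overshooting cells with undershooting ones, in proportions that bring the effect back to $v$. It then estimates the profile of each resulting stratum with the augmented inverse probability weighted pseudo-outcome \citep{robins}
\[
\chi_m(o):=\mu_m(0,w)+\mu_m(1,w)+\frac{g_a(y)-\mu_m(a,w)}{\pi_m(a\mid w)},\qquad o=(w,a,y),
\]
where $\pi_m$ and $\mu_m$ are estimates of $\pi_0$ and $\mu_0$ based on $\mathcal E_m$.

\begin{algorithm}[!htb]
\caption{Causal balanced calibration}\label{alg:balanced}
\begin{algorithmic}[1]
\REQUIRE predictor $\nu$, pseudo-outcome $\chi_m$, calibration data $\mathcal C_\ell$, $\delta$-scheme
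\STATE for each cell $j$, let $q_j$ be the fraction of the sample predictions $\nu(W_1),\dots,\nu(W_\ell)$ that fall in it, and let $x_j$ be their mean (any point of the cell if $q_j=0$);
\FOR{each level $v$}
\STATE among the cells at level $v$ with positive $q$, set $I:=\{i\in\mathcal P^+:\Phi(x_i)>v\}$ and $J:=\{j\in\mathcal P^-:\Phi(x_j)<v\}$;
\STATE if $I=\emptyset$, set $\lambda:=1$; if $I\neq\emptyset$ and $J=\emptyset$, set $\lambda:=0$;
\STATE otherwise, for each $(i,j)\in I\times J$ find $\rho_{ij}>0$ such that
\[
\Phi\Bigl(\frac{q_ix_i+\rho_{ij}q_jx_j}{q_i+\rho_{ij}q_j}\Bigr)=v,
\]
put $\rho_j:=\sum_{i\in I}\rho_{ij}$, and define $\lambda$ by $\lambda/(1-\lambda)=\sum_{j\in J}1/\rho_j$;
\STATE assign a profile at level $v$ to its cell in $\mathcal P^+$ with probability $\lambda$, and otherwise to its cell in $\mathcal P^-$;
\STATE from a cell $i\in I$, send it to stratum $(i,j)$ with probability proportional to $1/\rho_j$; from a cell $j\in J$, send it to stratum $(i,j)$ with probability $\rho_{ij}/\rho_j$; every other cell is its own stratum;
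\ENDFOR
\STATE let $p_s(x)$ be the probability that profile $x$ is sent to stratum $s$, and let $\hat\chi_s$ be the sample mean of $\chi_m(O)$ with weights $p_s(\nu(W))$ (use $x_j$ if $s$ is a cell $j$ with $q_j=0$);
\STATE let $\tau_s$ be the value of $\Phi$ at a point of $K$ nearest to $\hat\chi_s$; move these values within $\Phi(K)$, by at most $\ell^{-1/2}$, so that they are distinct.
\ENSURE the predictor $\tau^*$ that returns $\tau_s$ with probability $p_s(\nu(w))$
\end{algorithmic}
\end{algorithm}

The numbers $\rho_{ij}$ exist by the intermediate value theorem. There may be of order $N^2$ strata, and they are built from the same observations that are used to estimate their effects. Neither fact is costly, because every stratum is a nonnegative combination of the same $N$ fixed cells.

If $\mathcal P^+=\mathcal P^-$, one can skip the pooling and use the cells as strata. The predictor is then deterministic and has the same guarantees. For the odds ratio, for example, it suffices to intersect the slabs with squares of side $\sqrt\delta$.

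\section{Theoretical Properties}\label{sec:theory}

We use the following conditions. The last three concern the finite-dimensional setting.

\begin{condition}[bounded profiles]\label{c:bounded}
The maps $g_0,g_1$ are bounded. The set $K$ is compact and convex and contains the values of $\nu$ and $\nu_0$. The function $\Phi$ is nonconstant and $L$-Lipschitz on $K$.
\end{condition}

\begin{condition}[bounded nuisance estimators]\label{c:nuisance}
The estimator $\mu_m$ is bounded by a fixed constant, and $\pi_m\ge\eta$ for a fixed $\eta>0$. In the distributional setting, both coordinates of $\mu_m(a,w)$ are nonnegative, nondecreasing and right-continuous functions on $[0,1]$.
\end{condition}

\begin{condition}[smoothness]\label{c:smooth}
The set $K\subset\R^d$ has nonempty interior, $\Phi$ is $C^2$ with nonvanishing gradient on an open set $\Omega\supset K$, and the maximum in \eqref{eq:index} is attained in $K$.
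\end{condition}

\begin{condition}[regular curvature]\label{c:regular}
For each $x\in K$ and each sign $s\in\{+,-\}$, either $r_s$ is constant near $x$ or $r_s(x)+r_0(x)\le r$.
\end{condition}

\begin{condition}[attainability]\label{c:attain}
Every point of $K$ is the profile of some pair of outcome distributions.
\end{condition}

Nothing is assumed about the distribution of $W$, the smoothness of $\nu_0$ or the quality of $\nu$. Condition~\ref{c:nuisance} can be enforced when fitting. Conditions~\ref{c:smooth}--\ref{c:attain} involve only the effect measure and can be checked in advance. Condition~\ref{c:regular} holds if $r_+$ and $r_-$ are constant, or if $r=d-1$. It also holds at every point with $r_0(x)\le1$, and so always when $d\le2$. Indeed, $r_s$ is lower semicontinuous, so either $r_s\equiv r$ near $x$ or $r_s(x)\le r-1$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\Phi$, $K$, $g_0$, $g_1$, $C_0$, $\Lambda$ and the bounds in Condition~\ref{c:nuisance}. The nuisance estimators enter through
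\[
\REM:=\sum_{a=0}^1\bigl\lVert(\pi_m-\pi_0)(a\mid\cdot)\,(\mu_m-\mu_0)(a,\cdot)\bigr\rVert^2,
\]
which vanishes if either of them is correct. In a trial we take $\pi_m\equiv1/2$ and $\mu_m\equiv0$, so that $\REM=0$ and no training data are needed.

Our first result applies in both settings.

\begin{theorem}[$\tau^*$ is calibrated and accurate]\label{thm:upper}
Under Conditions~\ref{c:bounded}--\ref{c:nuisance}, Algorithm~\ref{alg:balanced} with a $\delta$-scheme of size $N$ satisfies
\[
\EE\,\CAL(\tau^*)\lesssim\frac N\ell+\REM,\qquad
\EE\,\MSE(\tau^*)\lesssim\norm{\nu-\nu_0}^2+\delta^2+\frac N\ell+\REM .
\]
\end{theorem}

The next result bounds the size of the scheme. For convex level sets, it is the classical fact that pieces of width $\sqrt\delta$ approximate a convex surface to within $\delta$ \citep{dudley}. In general, a one-sided partition needs to resolve only the directions that curve the wrong way. A related role for the signature of a Hessian appears in information design \citep{rayo,malamud}.

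\begin{theorem}[Small schemes exist]\label{thm:scheme}
Under Conditions~\ref{c:bounded}, \ref{c:smooth} and \ref{c:regular}, for every $\delta\in(0,1]$ there is a $\delta$-scheme of size $N\lesssim\delta^{-1-r/2}$ whose constant does not depend on $\delta$.
\end{theorem}

With $\delta=\ell^{-2/(6+r)}$, these theorems give
\[
\EE\,\CAL(\tau^*)\lesssim\ell^{-4/(6+r)}+\REM .
\]
For the CATE, $r=0$, and this is the rate of \citet{vdl} without their bounded variation condition. A larger $\delta$ trades accuracy for calibration. The following theorem shows that the whole tradeoff is optimal.

\begin{theorem}[The curvature index determines the minimax rate]\label{thm:lower}
Assume Conditions~\ref{c:bounded}, \ref{c:smooth} and \ref{c:attain}, and fix $\Lambda\ge0$. There are $c,\delta_0>0$ with the following property for all $\ell$ and all $\delta\le\delta_0$. If a calibrator satisfies $\EE\,\MSE(\tau^*)\le\Lambda\norm{\nu-\nu_0}^2+\delta^2$ in every trial, then in some trial
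\[
\EE\,\CAL(\tau^*)\ge c\min\Bigl\{\frac{\delta^{-1-r/2}}{\ell},\ \delta^2\Bigr\}.
\]
If Condition~\ref{c:regular} also holds, then for every sufficiently large fixed $\Lambda$,
\[
\mathcal R_\ell(\Lambda)\asymp\ell^{-4/(6+r)}\qquad\text{as }\ell\to\infty .
\]
\end{theorem}

The lower bound allows randomized predictors with infinitely many values, and it allows the calibrator to know the distribution of $W$. The idea is as follows. Along directions that all curve the same way, nothing can cancel. A group that is both accurate and calibrated must therefore have width $O(\sqrt\delta)$ in $r$ directions and $O(\delta)$ in one more. Such a group contains only about $\ell\delta^{1+r/2}$ observations.

Theorem~\ref{thm:upper} allows the error of the initial predictor to be multiplied by a constant. This loss can be removed by first adjusting $\nu$ with Algorithm~\ref{alg:debias}, given in Appendix~\ref{app:alg}.

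\begin{theorem}[Calibration adds little error]\label{thm:noharm}
Assume Conditions~\ref{c:bounded}--\ref{c:regular}, and take the scheme of Theorem~\ref{thm:scheme} with $\delta=(\log\ell/\ell)^{2/(6+r)}$. Run Algorithm~\ref{alg:debias} on half of $\mathcal C_\ell$, and apply Algorithm~\ref{alg:balanced} to its output on the other half. Then $\EE\,\CAL(\tau^*)\lesssim\ell^{-4/(6+r)}+\REM$. Moreover, $\tau^*=\Phi\circ\nu^*$ for an $\Omega$-valued predictor $\nu^*$ that satisfies
\[
\bigl(\EE\norm{\nu^*-\nu_0}^2\bigr)^{1/2}-\norm{\nu-\nu_0}\ \lesssim\ \Bigl(\frac{\log\ell}{\ell}\Bigr)^{2/(6+r)}+\REM^{1/2}.
\]
\end{theorem}

For a binary outcome, this says that any pair of risk models can be adjusted so that the implied odds ratio is calibrated at the optimal rate, while their total Brier score is asymptotically no worse.

\section{Rates for Common Effect Measures}\label{sec:examples}

Table~\ref{tab:rates} summarizes the results of this section.

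\begin{table}[htb]
\centering
\caption{Minimax rates of calibration, for sufficiently large fixed $\Lambda$.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Effect measure & $r$ & $\mathcal R_\ell(\Lambda)$\\
\midrule
Mean difference, risk difference, risk ratio & $0$ & $\ell^{-2/3}$\\
Odds ratio & $1$ & $\ell^{-4/7}$\\
Incidence rate ratio & $1$ & $\ell^{-4/7}$\\
Standardized mean difference & $2$ & $\ell^{-1/2}$\\
Net benefit or win odds, $k$ ordered categories & $2\lfloor(k-1)/2\rfloor$ & $\ell^{-4/(6+r)}$\\
\midrule
Difference in medians & & $\ell^{-1/2}$\\
Cox hazard ratio & & $(\log\ell)^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Finite-Dimensional Measures}

The risk ratio and odds ratio are functions of the two risks, with $\Omega=(0,1)^2$. The incidence rate ratio is $(e_1/t_1)/(e_0/t_0)$, where $e_a>0$ and $t_a>0$ are the mean event count and mean time at risk in arm $a$. The standardized mean difference is
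\[
\frac{m_1-m_0}{\{s-(m_0^2+m_1^2)/2\}^{1/2}},\qquad m_a=EY_a,\quad s=\tfrac12E(Y_0^2+Y_1^2),
\]
on the set where the denominator is positive. The net benefit for an ordinal outcome is $\sum_{i,j=1}^k\operatorname{sign}(j-i)\,x_{0i}x_{1j}$, where $x_0$ and $x_1$ are the positive probability vectors of $Y_0$ and $Y_1$. The win odds is an increasing function of it.

\begin{corollary}\label{cor:examples}
Each of these measures has the index shown in Table~\ref{tab:rates}, and satisfies Conditions~\ref{c:smooth} and \ref{c:regular} for every compact convex $K\subset\Omega$ with nonempty interior. Under Conditions~\ref{c:bounded} and \ref{c:attain}, it therefore has the rate shown.
\end{corollary}

Cancellation matters for the rate ratio and the net benefit. On a seven-point scale, the net benefit has $d=12$ and typically $11$ curved directions, but $r=6$. Its rate is $\ell^{-1/3}$, whereas binning the profile gives $\ell^{-1/7}$.

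\subsection{Medians and Hazard Ratios}

We now turn to the distributional setting.

\begin{theorem}[Difference in medians]\label{thm:median}
Let $K$ be the set of pairs of distributions on $[0,1]$ with densities in $[1/2,3/2]$, and let $\Phi(F_0,F_1):=F_1^{-1}(1/2)-F_0^{-1}(1/2)$. Then $\mathcal R_\ell(\Lambda)\asymp\ell^{-1/2}$ as $\ell\to\infty$, for every sufficiently large fixed $\Lambda$.
\end{theorem}

For the hazard ratio, let $Y$ be an event time followed up to time $1$, with no earlier censoring. Let $K$ be the set of pairs $F=(F_0,F_1)$ with $F_a(t)=\int_0^tf_a$ and $1/4\le f_a\le3/4$ on $[0,1]$. Write $S_a:=1-F_a$. In a large balanced trial with profile $F$, the Cox estimate of the log hazard ratio converges to the root $\beta=\Phi(F)$ of
\begin{equation}\label{eq:score}
D(\beta;F):=\int_0^1\{(1-\omega)f_1-\omega f_0\}\,dt,\qquad \omega:=\frac{e^\beta S_1}{S_0+e^\beta S_1}
\end{equation}
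\citep{struthers}. We take this root as the effect measure. If the hazards are proportional, so that $S_1=S_0^\theta$, then $\Phi(F)=\log\theta$.

\begin{theorem}[Hazard ratios have no polynomial rate]\label{thm:cox}
For the Cox log hazard ratio, $\mathcal R_\ell(\Lambda)\asymp(\log\ell)^{-2}$ as $\ell\to\infty$, for every sufficiently large fixed $\Lambda$. If the supremum in \eqref{eq:risk} is restricted to trials in which $\nu(w)$ and $\nu_0(w)$ have proportional hazards for every $w$, the minimax risk is still at least of order $(\log\ell)^{-4}$, for every fixed $\Lambda$.
\end{theorem}

The upper bound comes from binning both survival curves in their entirety. Thus, in the worst case, nothing is gained in rate by asking only for their hazard ratio to be calibrated. By contrast, a difference in restricted mean survival times is a mean difference, and it can be calibrated at the rate $\ell^{-2/3}$ from the same data.

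\section{Conclusion}

We have shown that noncollapsibility does not prevent accurate calibration, and we have determined what it costs. For smooth finite-dimensional measures, the cost is set by the number of directions in which the level sets curve the same way. The results give a statistical criterion for choosing the scale on which to report individualized effects. To bring the risk \eqref{eq:risk} down to $\varepsilon^2$, a trial needs of order $\varepsilon^{-3}$ participants for the risk ratio, $\varepsilon^{-7/2}$ for the odds ratio and $\varepsilon^{-4}$ for the difference in medians. For the hazard ratio it needs $\exp\{\Theta(1/\varepsilon)\}$.

Several limitations remain. The rates are worst-case, and a parametric model for the baseline hazard may permit much faster ones. The method needs a predicted profile, and it distinguishes strata whose predicted effects are nearly equal, so rounding the output can destroy calibration. The example in Section~\ref{sec:desiderata} shows that such distinctions are unavoidable. Pooling and Algorithm~\ref{alg:debias} use randomization, and we do not know whether deterministic predictors always achieve the same rates. If Condition~\ref{c:regular} fails, our lower bound still holds, but our proof of the upper bound requires replacing $r$ by $\max_{x\in K,\,s}\{r_s(x)+r_0(x)\}$, which is at most $d-1$. Finally, we have used a hold-out calibration set, and we have not studied whether the dependence on $\REM$ is optimal.

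\appendix

\section{Algorithm for adjusting the initial predictor}\label{app:alg}

Algorithm~\ref{alg:debias} makes the predicted profile nearly unbiased on each cell of a scheme, without making it appreciably less accurate. Its ingredients are known. It uses exponential weights over quadratic tests, as in \citet{hu}, together with forecast hedging \citep{foster}. The hedging step is an expected variational inequality \citep{zhang}, which we solve by projected gradient steps \citep{zinkevich}.

Let $B$ bound $|\chi_m|$ and the norms of the points of $K$, and let $\Pi_K$ be the Euclidean projection onto $K$. Let $\mathcal G$ be a minimal $1/\ell$-net of the ball of radius $2B$ in $\R^d$. The class $\mathcal H$ of tests contains $h_0(w,x):=\{\nu(w)-x\}/2$. It also contains, for each $\mathcal P\in\{\mathcal P^+,\mathcal P^-\}$, all functions
\[
h(w,x)=\tfrac12\sum_{j\in\mathcal P}c_j1\{x\in j\},\qquad c_j\in\mathcal G .
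\]
Every test satisfies $|h|\le B$, and $\log|\mathcal H|\lesssim N\log\ell$. Within each partition the weights below factor over cells, so $\mathcal H$ need not be enumerated.

\begin{algorithm}[!htb]
\caption{Cellwise adjustment}\label{alg:debias}
\begin{algorithmic}[1]
\REQUIRE predictor $\nu$, pseudo-outcome $\chi_m$, $\delta$-scheme, observations $O_1,\dots,O_n$ with $n=\lfloor\ell/2\rfloor$
\FOR{$i=1,\dots,n$}
\STATE let $\bar h_i$ be the average of $h\in\mathcal H$ with weights proportional to $\exp\{\zeta\sum_{i'<i}G_{i'}(h)\}$, where $\zeta:=1/(50B^2)$;
\STATE for any $w$, set $z_1:=\nu(w)$ and $z_{k+1}:=\Pi_K\{z_k+\bar h_i(w,z_k)/\ell\}$, and let $\kappa_i(w)$ be the uniform distribution on $z_1,\dots,z_{\ell^2}$;
\STATE draw $X_i\sim\kappa_i(W_i)$ and set $G_i(h):=2\langle h(W_i,X_i),\chi_m(O_i)-X_i\rangle-|h(W_i,X_i)|^2$;
\ENDFOR
\ENSURE the randomized predictor $\tilde\nu$ that draws from $n^{-1}\sum_{i=1}^n\kappa_i(w)$
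\end{algorithmic}
\end{algorithm}

\section{Technical proofs}\label{app:proofs}

\subsection{Notation \& definitions}

We write $Pf$ and $P_\ell f$ for the population mean and the calibration sample mean of $f$. In both settings, $B$ bounds $|\chi_m|$ and the norms of the points of $K$. The bias of the pseudo-outcome is
\[
b(w):=E[\chi_m(O)\mid W=w]-\nu_0(w)=\sum_{a=0}^1\frac{(\pi_0-\pi_m)(a\mid w)}{\pi_m(a\mid w)}\,(\mu_0-\mu_m)(a,w),
\]
so $\norm b^2\le2\eta^{-2}\REM$.

The index $j$ runs over the cells of both partitions. We put $1_j:=1\{\nu(W)\in j\}$ and $Q_j:=P1_j$. For a stratum $s$, we abbreviate $p_s(\nu(W))$ to $p_s$ and put $Q_s:=Pp_s$. Cells and strata of probability zero almost surely contain no observations, and we omit them. For a function $Z$ of $O$, let
\[
Z_s:=P(p_sZ)/Q_s,\qquad \hat Z_s:=P_\ell(p_sZ)/P_\ell p_s,
\]
with $\hat Z_s:=x_j$ if $s$ is a cell $j$ with $q_j=0$.

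By construction, $p_s=\sum_j\alpha_{js}1_j$ for data-dependent numbers $\alpha_{js}\ge0$ with $\sum_s\alpha_{js}\le1$. Since $Q_s=\sum_j\alpha_{js}Q_j$, the Cauchy--Schwarz inequality gives, for any numbers $e_j$,
\begin{equation}\label{eq:contract}
\sum_s\frac{(\sum_j\alpha_{js}e_j)^2}{Q_s}\le\sum_s\sum_j\alpha_{js}\frac{e_j^2}{Q_j}\le\sum_j\frac{e_j^2}{Q_j}.
\end{equation}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:strata}
Under Conditions~\ref{c:bounded}--\ref{c:nuisance}:
\begin{enumerate}
\item[(a)] every stratum $s$ at level $v$ satisfies $|\Phi(\hat\nu_s)-v|\le C_0\delta$;
\item[(b)] $\EE\sum_sQ_s|\hat Z_s-Z_s|^2\lesssim N/\ell$ for $Z=\chi_m$ and for $Z=\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a pooled stratum $s=(i,j)$. By the definition of $\lambda$,
\[
\alpha_{is}=\lambda\,\frac{1/\rho_j}{\sum_{j'\in J}1/\rho_{j'}}=\frac{1-\lambda}{\rho_j},\qquad
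\alpha_{js}=\frac{(1-\lambda)\rho_{ij}}{\rho_j}.
\]
Hence $\hat\nu_s=(q_ix_i+\rho_{ij}q_jx_j)/(q_i+\rho_{ij}q_j)$, and $\Phi(\hat\nu_s)=v$. When $I$ or $J$ is empty, the choice of $\lambda$ ensures that no cell of $I\cup J$ is used. Every remaining stratum is therefore a cell $j\notin I\cup J$, with $\hat\nu_s=x_j$. If $q_j=0$, then $x_j$ lies in the slab. Otherwise $x_j$ lies in the convex hull of the cell, so $\Phi(x_j)\in[v-C_0\delta,v]$ if $j\in\mathcal P^+$ and $\Phi(x_j)\in[v,v+C_0\delta]$ if $j\in\mathcal P^-$.

(b) Put $e_j:=|(P_\ell-P)(1_jZ)|+B|(P_\ell-P)1_j|$. Since $P_\ell\{p_s(Z-\hat Z_s)\}=0$ and $|\hat Z_s|\le B$,
\[
Q_s|Z_s-\hat Z_s|=\bigl|(P-P_\ell)\{p_s(Z-\hat Z_s)\}\bigr|\le\sum_j\alpha_{js}e_j .
\]
By \eqref{eq:contract}, it suffices to show that $\EE e_j^2\lesssim Q_j/\ell$. In $\R^d$, this is the variance bound for a sample mean.

In the distributional setting, each coordinate of $Z$ is a difference of two nondecreasing right-continuous functions with values in a fixed interval $[0,B']$. Such a function can be written as $t\mapsto\int_0^{B'}1\{T_u\le t\}\,du$, where $T_u\in[0,\infty]$ is the first time it reaches $u$. By Minkowski's inequality, it suffices to treat $1\{T\le t\}$ for a single random variable $T$. Let $F$ be the distribution function of $T$ within cell $j$, and let $\hat F$ be its empirical version. Then
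\[
\sup_t\bigl|(P_\ell-P)(1_j1\{T\le t\})\bigr|\le q_j\sup_t|\hat F(t)-F(t)|+|q_j-Q_j| .
\]
Given that the cell contains $n_j=\ell q_j$ observations, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that $\sup_t|\hat F-F|$ exceeds $u$ with probability at most $2e^{-2n_ju^2}$. Its second moment is thus at most $1/n_j$. Each term on the right therefore has second moment at most $Q_j/\ell$.
\end{proof}

The next lemma approximates a function by a minimum of few convex functions.

\begin{lemma}\label{lem:convex}
Let $f(u,v)$ be $C^2$ near $(0,\bar v)\in\R^{d-1}\times\R$, with $\nabla_uf(0,\bar v)=0$. Suppose that either
\begin{enumerate}
\item[(a)] $\nabla_u^2f(0,\bar v)$ has at most $r$ nonpositive eigenvalues, or
\item[(b)] $\nabla_u^2f$ has a constant number $k\le r$ of negative eigenvalues near $(0,\bar v)$.
\end{enumerate}
Then there are a closed ball $\mathcal B$ about $0$, an open interval $\mathcal I\ni\bar v$ and a constant $C$ with the following property. For all $v\in\mathcal I$ and $\delta\in(0,1]$, there are at most $C\delta^{-r/2}$ continuous convex functions $\psi_\xi$ on $\mathcal B$ such that
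\[
f(\cdot,v)\le\min_\xi\psi_\xi\le f(\cdot,v)+\delta .
\]
\end{lemma}

\begin{proof}
We suppress $v$ from the notation.

(a) Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with nonpositive eigenvalues. For large $\kappa$, the matrix $\nabla_u^2f+2\kappa\Pi$ is positive definite at $(0,\bar v)$, and hence on some $\mathcal B\times\mathcal I$. Take $\psi_\xi(u):=f(u)+\kappa|\Pi u-\xi|^2$, with $\xi$ in a $\sqrt{\delta/\kappa}$-net of $\Pi\mathcal B$. This ball has dimension at most $r$.

(b) If $k=0$, then $f$ is convex. Otherwise write $u=(y,t)$, where $y\in\R^k$ is the coordinate along the negative eigenspace at $(0,\bar v)$. Choose $R,c>0$ such that, whenever $|y|,|t|,|v-\bar v|\le R$, the matrix $f_{yy}$ has all eigenvalues at most $-c$ and $\nabla^2_uf$ has exactly $k$ negative eigenvalues. Choose $\mathcal B\times\mathcal I$ inside this region so that $|f_y|\le cR/8$ on it. For $|\xi|\le cR/8$ and $(y,t)\in\mathcal B$, define
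\[
\psi_\xi(y,t):=\langle\xi,y\rangle+\max_{|y'|\le R}\{f(y',t)-\langle\xi,y'\rangle\}.
\]
Taking $y'=y$ shows that $\psi_\xi\ge f$. Strong concavity gives
\begin{equation}\label{eq:concave}
f(y',t)\le f(y,t)+\langle f_y(y,t),y'-y\rangle-\tfrac c2|y'-y|^2,
\end{equation}
and so $\psi_\xi-f\le|f_y-\xi|^2/(2c)$. A $\sqrt{2c\delta}$-net of values of $\xi$, which needs $O(\delta^{-k/2})$ points, therefore gives the required approximation.

It remains to prove convexity. Let $y^*(t)$ be the maximizer. Comparing it with $y'=0$ and using \eqref{eq:concave} at $y=0$ gives $|y^*|\le2|f_y(0,t)-\xi|/c\le R/2$. The maximizer is thus interior and solves $f_y(y^*,t)=\xi$, so it is $C^1$ in $t$. The maximum has gradient $f_t(y^*,t)$ and Hessian
\[
f_{tt}-f_{ty}f_{yy}^{-1}f_{yt},
\]
evaluated at $(y^*,t)$. The matrix $\nabla_u^2f$ is congruent to the block diagonal matrix formed by $f_{yy}$ and this Schur complement. The first block accounts for all $k$ negative eigenvalues, so the second is positive semidefinite. Hence $\psi_\xi$ is the sum of a linear function of $y$ and a convex function of $t$.
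\end{proof}

All our lower bounds follow from the next lemma. It uses a prior of independent signs, as in Assouad's method \citep[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:lower}
Assume Condition~\ref{c:bounded}. Let $\mathcal X\subset K$ have $M$ points, and let $\Delta,c_0>0$ and $k_0\in\mathbb N$. Suppose that the following hold.
\begin{enumerate}
\item[(i)] Whenever a random element $X$ of $\mathcal X$ and a number $v$ satisfy $E\{\Phi(X)-v\}^2\le\Delta^2$ and $|\Phi(EX)-v|\le\Delta$, some set of at most $k_0$ points has probability at least $1/2$.
\item[(ii)] For each $\epsilon\in(0,\Delta]$, every $x\in\mathcal X$ has perturbations $x^+,x^-\in K$ with $|x^\pm-x|\le\epsilon/c_0$. They are profiles of outcome distributions whose Kullback--Leibler divergence is at most $\epsilon^2/c_0$ in each arm. For every probability vector $q$ on $\mathcal X$ and every sign vector $\sigma$, changing $\sigma_x$ from $-1$ to $+1$ increases $\Phi(\sum_yq_yy^{\sigma_y})$ by at least $c_0\epsilon q_x$.
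\end{enumerate}
Then there is $c>0$, depending only on $(c_0,k_0,L,\Lambda)$, such that every calibrator has a trial in which
\[
\EE\,\CAL(\tau^*)\ge c\min\{\Delta^2,M/\ell\}\quad\text{or}\quad\EE\,\MSE(\tau^*)>\Lambda\norm{\nu-\nu_0}^2+\Delta^2/64 .
\]
In this trial, $\nu$ takes values in $\mathcal X$ and $\nu_0$ takes values among the perturbations. In particular, $\mathcal R_\ell(\Lambda)\ge\min\{c,1/64\}\min\{\Delta^2,M/\ell\}$.
\end{lemma}

\begin{proof}
Set $\epsilon^2:=c_1\min\{\Delta^2,M/\ell\}$, where $c_1\le1$ depends only on $(c_0,L,\Lambda)$ and is small enough that
\[
\frac{\Lambda\epsilon^2}{c_0^2}\le\frac{\Delta^2}{64},\qquad \frac{L^2\epsilon^2}{c_0^2}\le\frac{\Delta^2}{32},\qquad \frac{\ell\epsilon^2}{c_0M}\le\frac1{128}.
\]
Identify $M$ covariate values with the points of $\mathcal X$. Let $W$ be uniform on them, and put $\nu(x):=x$ and $\nu_0(x):=x^{\sigma_x}$, where the $\sigma_x$ are independent uniform signs. In this proof, $\EE$ also averages over $\sigma$ and over a new unit $(X,U)$.

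Suppose that the second alternative fails for every $\sigma$. Then $\EE\,\MSE\le\Delta^2/32$. It suffices to bound the average $\EE\,\CAL$ from below, and we may assume that it too is at most $\Delta^2/32$.

Let $\mathcal D$ consist of the data and the randomness used in fitting. Put
\[
V:=\tau^*(X,U),\qquad q_x:=\Pr(X=x\mid\mathcal D,V),\qquad \bar x:=\sum_xq_xx .
\]
The new unit is independent of $(\sigma,\mathcal D)$. So, given $(\mathcal D,V)$, the signs are independent of $X$ and follow their posterior distribution given $\mathcal D$. Under this posterior they are independent of one another, because the likelihood factors over $x$. Let $s_x:=\var(\sigma_x\mid\mathcal D)\in[0,1]$.

The effect among the units with prediction $V$ is $\gamma=\Phi(\sum_xq_xx^{\sigma_x})$. By (ii), the conditional covariance of $\gamma$ and $\sigma_x$ is at least $c_0\epsilon q_xs_x/2$. Bessel's inequality then gives
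\begin{equation}\label{eq:postvar}
\EE\,\CAL=\EE(\gamma-V)^2\ge\EE\var(\gamma\mid\mathcal D,V)\ge\frac{c_0^2\epsilon^2}{4}\,\EE\sum_xq_x^2s_x .
\end{equation}

We next show that $q$ is usually concentrated. Both $|\Phi(X)-\tau_0(X)|$ and $|\Phi(\bar x)-\gamma|$ are at most $L\epsilon/c_0$. Therefore
\[
\EE\Bigl[\sum_xq_x\{\Phi(x)-V\}^2+\{\Phi(\bar x)-V\}^2\Bigr]\le2\,\EE\,\MSE+2\,\EE\,\CAL+\frac{4L^2\epsilon^2}{c_0^2}\le\frac{\Delta^2}4 .
\]
By Markov's inequality and (i), with probability at least $3/4$ there is a set $\mathcal X_0$ of at most $k_0$ points with $\sum_{x\in\mathcal X_0}q_x\ge1/2$.

Finally, the signs usually remain uncertain. We have $\EE(1-s_x)\le\EE|\EE(\sigma_x\mid\mathcal D)|$, and the right side is the total variation distance between the laws of $\mathcal D$ given $\sigma_x=1$ and given $\sigma_x=-1$. By convexity, their Kullback--Leibler divergence is at most $\ell\epsilon^2/(c_0M)\le1/128$. By Pinsker's inequality, the distance is at most $1/16$. Since $X$ is independent of $\mathcal D$,
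\[
\EE\sum_xq_x(1-s_x)=\EE(1-s_X)\le1/16 .
\]
Hence $\sum_xq_x(1-s_x)\le1/4$ with probability at least $3/4$.

With probability at least $1/2$ both events occur. In that case $\sum_{x\in\mathcal X_0}q_xs_x\ge1/4$, and so $\sum_xq_x^2s_x\ge\sum_{x\in\mathcal X_0}(q_xs_x)^2\ge1/(16k_0)$. By \eqref{eq:postvar}, $\EE\,\CAL\ge c_0^2\epsilon^2/(128k_0)$.
\end{proof}

When verifying (i), we will use two consequences of its hypotheses:
\begin{equation}\label{eq:gap}
|E\Phi(X)-\Phi(EX)|\le E|\Phi(X)-\Phi(EX)|\le2\Delta,\qquad \Pr\{|\Phi(X)-v|>2\Delta\}\le1/4 .
\end{equation}

\begin{lemma}\label{lem:cox}
The Cox log hazard ratio is well defined and Lipschitz on $K$. If $F,\tilde F\in K$ satisfy $\tilde F_0=F_0$ and $\tilde F_1\ge F_1$, then $\Phi(\tilde F)-\Phi(F)\gtrsim\int_0^1(\tilde F_1-F_1)\,dt$.
\end{lemma}

\begin{proof}
On $K$ we have $1/4\le S_a\le1$. The integrand in \eqref{eq:score} has the sign of $S_0f_1-e^\beta S_1f_0$, and
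\[
\partial_\beta D=-\int_0^1\omega(1-\omega)(f_0+f_1)\,dt<0 .
\]
So there is a unique root, and it satisfies $|\beta|\le\log12$. In this range, $\omega$ is bounded away from $0$ and $1$, and $-\partial_\beta D\asymp1$.

Perturb $F_1$ in a Lipschitz direction $h$ with $h(0)=0$. The derivative of $\omega$ is $-\omega(1-\omega)h/S_1$. Since $\omega'=\omega(1-\omega)(f_0/S_0-f_1/S_1)$, integration by parts shows that the derivative of $D$ is
\begin{align*}
&\int_0^1\Bigl\{(1-\omega)h'+\omega(1-\omega)\frac{f_0+f_1}{S_1}\,h\Bigr\}dt\\
&\qquad=\{1-\omega(1)\}h(1)+\int_0^1\omega(1-\omega)f_0\Bigl(\frac1{S_0}+\frac1{S_1}\Bigr)h\,dt .
\end{align*}
The coefficients of $h$ on the right are bounded above and bounded away from zero. Implicit differentiation along a segment in $K$ now gives the stated inequality and the Lipschitz property in $F_1$. Exchanging the arms changes the sign of $\Phi$, which gives the Lipschitz property in $F_0$.
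\end{proof}

\subsection{Proofs of theorems}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The values $\tau_s$ are distinct, so $\gamma_0(\tau^*)=\Phi(\nu_{0,s})$ on stratum $s$. A point of $K$ nearest to $\hat\chi_s$ is within $2|\hat\chi_s-\nu_{0,s}|$ of $\nu_{0,s}\in K$. Since $\chi_s=\nu_{0,s}+b_s$,
\[
|\tau_s-\Phi(\nu_{0,s})|\le2L|\hat\chi_s-\chi_s|+2L|b_s|+\ell^{-1/2}.
\]
Jensen's inequality gives $\sum_sQ_s|b_s|^2\le\norm b^2$. Together with Lemma~\ref{lem:strata}(b), this proves the bound on $\EE\,\CAL(\tau^*)$.

If a unit is sent to a stratum $s$ at level $v$, then $|\Phi(\nu(W))-v|\le\delta$. By Lemma~\ref{lem:strata}(a),
\[
|\tau_s-\Phi(\nu(W))|\le|\tau_s-\Phi(\nu_{0,s})|+L|\nu_{0,s}-\nu_s|+L|\nu_s-\hat\nu_s|+(C_0+1)\delta .
\]
Applying \eqref{eq:contract} with $e_j=|P\{1_j(\nu_0-\nu)\}|$ gives
\[
\sum_sQ_s|\nu_{0,s}-\nu_s|^2\le\BIAS(\nu):=\sum_jQ_j\bigl|E[\nu_0-\nu\mid\nu(W)\in j]\bigr|^2 .
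\]
Using Lemma~\ref{lem:strata}(b) again, we obtain
\begin{equation}\label{eq:move}
\EE\norm{\tau^*-\Phi\circ\nu}^2\lesssim\BIAS(\nu)+\delta^2+N/\ell+\REM .
\end{equation}
The bound on $\EE\,\MSE(\tau^*)$ follows, because $\BIAS(\nu)\le2\norm{\nu-\nu_0}^2$ and $\norm{\Phi\circ\nu-\tau_0}\le L\norm{\nu-\nu_0}$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:scheme}}

\begin{proof}
We prove the following claim, with constants independent of $v$ and $\delta$: the set $\{x\in K:|\Phi(x)-v|\le\delta\}$ is covered by $O(\delta^{-r/2})$ convex Borel sets on which $\Phi\le v+O(\delta)$. Assigning each point of a slab to the first set that contains it then gives $\mathcal P^-$. The same argument for $-\Phi$ gives $\mathcal P^+$, and there are $O(1/\delta)$ slabs. When $\delta$ is bounded away from zero, the single set $K$ suffices. By compactness, it is therefore enough to prove the claim for small $\delta$ in a neighborhood of each $\bar x\in K$.

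Take orthonormal coordinates $(u,z)\in\R^{d-1}\times\R$ centered at $\bar x$, with the $z$-axis along $-\nabla\Phi(\bar x)$. Put $\bar v:=\Phi(\bar x)$. By the implicit function theorem, there is a $C^2$ function $f$ near $(0,\bar v)$ with $\Phi(u,f(u,v))=v$, $f(0,\bar v)=0$ and $\nabla_uf(0,\bar v)=0$. Differentiating twice gives
\[
\nabla_u^2f=\frac{T^\top(\nabla^2\Phi)\,T}{-\partial_z\Phi},
\]
where $T$ is the Jacobian of $u\mapsto(u,f(u,v))$. The columns of $T$ form a basis of $\nabla\Phi^\perp$, and $-\partial_z\Phi>0$. So $\nabla_u^2f$ has $r_-$ negative and $r_0$ zero eigenvalues. By Condition~\ref{c:regular}, Lemma~\ref{lem:convex} applies.

Shrink $\mathcal I$, and then choose a small compact convex neighborhood $\mathcal N\subset\mathcal B\times\R$ of $\bar x$ with $\Phi(\mathcal N)\subset\mathcal I$. By the mean value theorem, we may arrange that, for some $C_1\ge 1$ and all $(u,z)\in\mathcal N$ and $v\in\mathcal I$,
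\[
\Phi(u,z)-v=\vartheta\,\{f(u,v)-z\}\quad\text{for some }\vartheta\in[1/C_1,C_1].
\]
For small $\delta$, the set $\mathcal N\cap\{|\Phi-v|\le\delta\}$ is empty unless $v\in\mathcal I$. Each of its points satisfies $z\ge f(u,v)-C_1\delta$, and therefore belongs to one of the convex sets
\[
\{(u,z)\in\mathcal N:z\ge\psi_\xi(u)-(C_1+1)\delta\}.
\]
On each of these sets, $f(u,v)-z\le(C_1+1)\delta$, so $\Phi\le v+C_1(C_1+1)\delta$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The set on which the maximum in \eqref{eq:index} is attained is open and meets $K$, so it contains an interior point $x^*$ of $K$. Replacing $\Phi$ by $-\Phi$ if necessary, assume that $r_+(x^*)=r$. Let $e$ be the unit vector along $\nabla\Phi(x^*)$, and let $\mathcal V\subset e^\perp$ be an $r$-dimensional subspace on which $\nabla^2\Phi(x^*)$ is positive definite. Let $y(x)\in\R^r$ be the orthogonal projection of $x-x^*$ onto $\mathcal V$, in orthonormal coordinates.

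The function $\Psi:=\exp(\kappa\Phi)$ has Hessian $\kappa\Psi(\nabla^2\Phi+\kappa\nabla\Phi\nabla\Phi^\top)$. For large $\kappa$, this is positive definite on $\mathcal V\oplus\R e$ at $x^*$. Choose a ball $\mathcal B$ about $x^*$ in the affine space $x^*+(\mathcal V\oplus\R e)$, so small that the following hold on the ball of twice its radius:
\begin{itemize}
\item $\Psi$ is strongly convex and $\partial_e\Phi$ is bounded below by a positive constant;
\item $(y,\Phi)$ is a diffeomorphism onto its image in $\R^{r+1}$;
\item the barycentric coordinates with respect to a fixed simplex in $K$ are bounded below by a positive constant.
\end{itemize}
For small $\Delta$, let
\[
\mathcal X:=\{x\in\mathcal B:\ y(x)\in\sqrt\Delta\,\mathbb Z^r,\ \Phi(x)\in\Delta\mathbb Z\}.
\]
This set has $M\asymp\Delta^{-1-r/2}$ points. We check the hypotheses of Lemma~\ref{lem:lower}, with constants that do not depend on $\Delta$.

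For (i), strong convexity and \eqref{eq:gap} give
\[
E|X-EX|^2\lesssim E\Psi(X)-\Psi(EX)\lesssim E|\Phi(X)-\Phi(EX)|\le2\Delta .
\]
Thus, with probability at least $1/2$, both $|y(X)-y(EX)|\lesssim\sqrt\Delta$ and $|\Phi(X)-v|\le2\Delta$. Only a bounded number of points of $\mathcal X$ satisfy these two inequalities.

For (ii), take $x^\pm:=x\pm\epsilon e$. The required increase follows from the lower bound on $\partial_e\Phi$. By Condition~\ref{c:attain}, each vertex of the simplex is the profile of a pair of outcome distributions. Realize $x^\pm$ by mixing these pairs with its barycentric coordinates as weights. The divergence between two such mixtures is at most the divergence between their weights, which is $O(\epsilon^2)$.

Lemma~\ref{lem:lower} with $\Delta=8\delta$ proves the first statement. With $\Delta=\ell^{-2/(6+r)}$, it gives $\mathcal R_\ell(\Lambda)\gtrsim\ell^{-4/(6+r)}$. Theorems~\ref{thm:upper} and \ref{thm:scheme}, with $\delta=\ell^{-2/(6+r)}$, give the reverse inequality once $\Lambda$ exceeds the constant in Theorem~\ref{thm:upper}.
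\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:noharm}}

\begin{proof}
For any $y\in K$, the iterates in Algorithm~\ref{alg:debias} satisfy
\[
|z_{k+1}-y|^2\le|z_k-y|^2-\frac2\ell\langle\bar h_i(w,z_k),y-z_k\rangle+\frac{B^2}{\ell^2}.
\]
Summing over $k\le\ell^2$ and taking $y=\nu_0(w)$ gives
\begin{equation}\label{eq:hedge}
E_{X\sim\kappa_i(w)}\,2\langle\bar h_i(w,X),\nu_0(w)-X\rangle\le5B^2/\ell .
\end{equation}

Let $E_i$ denote expectation given the rounds before $i$. Inside $E_i$, the functions $h$, $\nu_0$ and $b$ are evaluated at $(W_i,X_i)$. We have $|G_i(h)|\le5B|h|\le5B^2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ therefore gives
\[
e^{\pm\zeta G_i(h)}\le1\pm\zeta G_i(h)+\zeta|h|^2/2 .
\]
Given the past and $(W_i,X_i)$, the pseudo-outcome has mean $\nu_0+b$. Also, $2|\langle h,b\rangle|\le|h|^2/2+2|b|^2$. With $\Gamma_i(h):=E_i[2\langle h,\nu_0-X_i\rangle-2|h|^2]$, it follows that
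\begin{align}
E_ie^{\zeta G_i(h)}&\le1+\zeta E_i\,2\langle h,\nu_0-X_i\rangle+2\zeta\norm b^2,\label{eq:up}\\
E_ie^{-\zeta G_i(h)}&\le\exp\{-\zeta\Gamma_i(h)+2\zeta\norm b^2\}.\label{eq:down}
\end{align}
Average \eqref{eq:up} with the weights of round $i$, apply \eqref{eq:hedge}, and iterate over rounds. Separately, iterate \eqref{eq:down} for each $h$. This yields
\begin{align*}
\EE\sum_{h}\exp\Bigl\{\zeta\sum_iG_i(h)\Bigr\}&\le|\mathcal H|\exp\bigl\{n\zeta(5B^2/\ell+2\norm b^2)\bigr\},\\
\EE\sum_{h}\exp\Bigl\{\zeta\sum_i[\Gamma_i(h)-G_i(h)]\Bigr\}&\le|\mathcal H|\exp\bigl\{2n\zeta\norm b^2\bigr\}.
\end{align*}
Bound each sum over $h$ below by its largest term, take logarithms, apply Jensen's inequality and add. With $\bar\Gamma:=n^{-1}\sum_i\Gamma_i$, we obtain
\[
\EE\max_{h\in\mathcal H}\bar\Gamma(h)\lesssim\frac{N\log\ell}{\ell}+\REM\lesssim\delta^2+\REM .
\]

By the definition of $\tilde\nu$, $\bar\Gamma(h)=E[2\langle h(W,\tilde\nu),\nu_0-\tilde\nu\rangle-2|h(W,\tilde\nu)|^2]$. For $h=h_0$, this equals $(\norm{\tilde\nu-\nu_0}^2-\norm{\nu-\nu_0}^2)/2$. For the test with coefficients $c_j$ on a partition $\mathcal P$, it equals
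\[
\tfrac12\sum_{j\in\mathcal P}\Pr(\tilde\nu\in j)\,\bigl(|\beta_j|^2-|\beta_j-c_j|^2\bigr),\qquad\beta_j:=E[\nu_0-\tilde\nu\mid\tilde\nu\in j].
\]
We may choose $|c_j-\beta_j|\le1/\ell$. Hence
\begin{equation}\label{eq:adjusted}
\EE\norm{\tilde\nu-\nu_0}^2-\norm{\nu-\nu_0}^2\lesssim\delta^2+\REM,\qquad \EE\,\BIAS(\tilde\nu)\lesssim\delta^2+\REM .
\end{equation}

Now condition on the output of Algorithm~\ref{alg:debias}, and treat the seed of $\tilde\nu$ as an additional covariate. Theorem~\ref{thm:upper} gives the calibration bound, since $N/\ell\lesssim\ell^{-4/(6+r)}$. Inequalities \eqref{eq:move} and \eqref{eq:adjusted} give $\EE\norm{\tau^*-\Phi\circ\tilde\nu}^2\lesssim\delta^2+\REM$.

Finally, for any $x\in K$ and $v\in\Phi(K)$, there is $x'\in\Omega$ with $\Phi(x')=v$ and $|x'-x|\lesssim|v-\Phi(x)|$. If $|v-\Phi(x)|$ is below a fixed threshold, such a point lies on the line through $x$ in the direction $\nabla\Phi(x)$, by compactness and Condition~\ref{c:smooth}. Otherwise, any point of $K$ with effect $v$ will do. Define $\nu^*$ in this way from $x=\tilde\nu$ and $v=\tau^*$. Then $\EE\norm{\nu^*-\tilde\nu}^2\lesssim\delta^2+\REM$, and the result follows from \eqref{eq:adjusted} and the triangle inequality.
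\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
The level sets of a difference or a ratio of means are flat, so $r=0$. The level curve of the odds ratio at $\theta$ is $x_1=\theta x_0/(1-x_0+\theta x_0)$. Its second derivative is nonzero when $\theta\ne1$, so $r=1=d-1$. For $v\ne0$, the level set of the standardized mean difference lies in the graph $s=(m_0^2+m_1^2)/2+(m_1-m_0)^2/v^2$. This function has a positive definite Hessian, so $r=2=d-1$. In each case the gradient does not vanish.

For the log rate ratio, describe a direction by the relative changes $u_1,u_2,u_3,u_4$ in $e_1,t_0,e_0,t_1$. Tangent directions satisfy $u_1+u_2=u_3+u_4$, and on them the Hessian is
\[
-u_1^2-u_2^2+u_3^2+u_4^2=\tfrac12\{(u_3-u_4)^2-(u_1-u_2)^2\}.
\]
Thus $(r_+,r_-,r_0)=(1,1,1)$ everywhere.

The net benefit is $x_0^\top\mathsf Mx_1$, where $\mathsf M_{ij}=\operatorname{sign}(j-i)$. Let $\mathcal V\subset\R^k$ be the space of vectors with sum zero, and let $a:=(1,-1,1,\dots)$. Since $(\mathsf My)_i-(\mathsf My)_{i+1}=y_i+y_{i+1}$, the kernel of the bilinear form $\mathsf M$ on $\mathcal V$ is $\mathcal V\cap\R a$.

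If $k$ is even, then $a\in\mathcal V$. The Hessian on $\mathcal V^2$ therefore has $k-2$ positive, $k-2$ negative and two zero eigenvalues. All entries of $\mathsf Ma$ equal $-1$, so $\Phi$ has derivative $-1$ along the null direction $(0,a)$. The tangent hyperplane is complementary to this direction, and $(r_+,r_-,r_0)=(k-2,k-2,1)$ everywhere.

If $k$ is odd, then $\mathsf Ma=0$ and the entries of $a$ sum to one. So $\Phi=(x_0-a)^\top\mathsf M(x_1-a)$ is a nondegenerate quadratic form of signature $(k-1,k-1)$ in $u=(x_0-a,x_1-a)\in\mathcal V^2$. Since $a$ is not a probability vector, $u\ne0$ and the gradient does not vanish. The tangent hyperplane is the orthogonal complement of $u$ for this form. Hence $r_0\le1$ and $r_\pm\le k-1$ everywhere, and $\{r_+,r_-\}=\{k-1,k-2\}$ wherever $\Phi\ne0$.

In every example, the index is attained on a dense subset of $\Omega$, and one of the criteria listed after Condition~\ref{c:attain} gives Condition~\ref{c:regular}. The rates follow from Theorem~\ref{thm:lower}.
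\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:median}}

\begin{proof}
The set $K$ is compact and convex, and $\Phi$ is Lipschitz because the densities are bounded below. Partition $K$ according to the intervals of length $\delta$ that contain the two medians, and intersect with the slabs. This gives $O(\delta^{-2})$ cells. The median of a mixture lies between the smallest and largest medians of its components. The partition therefore serves as both $\mathcal P^+$ and $\mathcal P^-$, with $C_0=3$. Theorem~\ref{thm:upper} with $\delta=\ell^{-1/4}$ gives the upper bound.

For the lower bound, let $|u|,|z|\le1/50$, and define on $[1/4,3/4]$
\[
F_0(t):=t-u+\tfrac18\bigl|t-\tfrac12-u\bigr|,\qquad F_1(t):=t-u-z .
\]
Extend both functions linearly to the values $0$ at $t=0$ and $1$ at $t=1$. The resulting profile lies in $K$ and has medians $\frac12+u$ and $\frac12+u+z$, so its effect is $z$. Put $\Delta:=\ell^{-1/4}$, and let $\mathcal X$ consist of the profiles with $u,z\in\Delta\mathbb Z\cap[-1/100,1/100]$. Then $M\asymp\Delta^{-2}$.

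Consider a mixture with random $(u,z)$. Its median in arm $1$ is $\frac12+Eu+Ez$. Its median in arm $0$ is $\frac12+u^*$, where $u^*-Eu+\frac18E|u^*-u|=0$. Its effect is therefore
\begin{equation}\label{eq:medianmix}
Ez+\tfrac18E|u-u^*| .
\end{equation}
Under the hypotheses of (i) in Lemma~\ref{lem:lower}, \eqref{eq:gap} gives $E|u-u^*|\le16\Delta$. With probability at least $1/2$, we then have $|u-u^*|\le64\Delta$ and $|z-v|\le2\Delta$. This proves (i). For (ii), replace $z$ by $z\pm\epsilon$. The densities change by $O(\epsilon)$, so the divergence is $O(\epsilon^2)$. By \eqref{eq:medianmix}, changing one sign increases the effect by $2\epsilon q_x$. Lemma~\ref{lem:lower} gives $\mathcal R_\ell(\Lambda)\gtrsim\ell^{-1/2}$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:cox}}

\begin{proof}
\emph{Upper bound.} Condition~\ref{c:bounded} holds by Lemma~\ref{lem:cox}. Classify profiles by the values of $F_0$ and $F_1$ on a grid of mesh $\delta$, rounded to multiples of $\delta$, and intersect with the slabs. Consecutive rounded values differ by a bounded number of steps, so there are at most $e^{C/\delta}$ cells. Each has diameter $O(\delta)$, as does its convex hull. The partition therefore serves as both $\mathcal P^+$ and $\mathcal P^-$. With $\delta=2C/\log\ell$, Theorem~\ref{thm:upper} gives a risk of order $(\log\ell)^{-2}+\ell^{-1/2}$.

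\medskip
\emph{A separated family.} Let $k:=\lceil8\log\ell\rceil$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{-1,1\}^k$. A greedy choice therefore yields a set $\mathcal Y$ of $M\ge e^{k/8}\ge\ell$ sign vectors with pairwise Hamming distances at least $k/4$. Suppose that a random element $y$ of $\mathcal Y$ has no atom of probability at least $1/2$. Then it differs from an independent copy $y'$ with probability at least $1/2$, and
\begin{equation}\label{eq:spread}
\sum_{i=1}^k\var(y_i)=\tfrac12E|y-y'|^2\ge k/4 .
\end{equation}
Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$ and $|\phi'|,|\phi''|\le1/16$. For $y\in[-1,1]^k$, put
\[
G_y(t):=\frac1k\sum_{i=1}^ky_i\,\phi(kt-i+1),\qquad H_y:=\frac{G_y'}k .
\]
Both functions are linear in $y$, are $O(1/k)$, vanish at $0$ and $1$, and have derivatives bounded by $1/16$. All error terms below are uniform in $y$.

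\medskip
\emph{General lower bound.} Define $x_y\in K$ by
\[
F_0:=t/2+G_y-H_y,\qquad F_1:=t/2+G_y+H_y .
\]
At $\beta=0$ we have $\omega=\frac12-H_y/(2-t-2G_y)$ and $f_0+f_1=1+2kH_y$. Therefore
\[
D(0;x_y)=\int_0^1\frac{H_y(1+2kH_y)}{2-t-2G_y}\,dt=\int_0^1\frac{H_y}{2-t}\,dt+2k\int_0^1\frac{H_y^2}{2-t}\,dt+O(k^{-2}).
\]
The first integral on the right is $O(k^{-2})$, by integration by parts. The second term equals $k^{-2}\sum_ic_iy_i^2$, where the $c_i$ do not depend on $y$ and lie between $c_\phi:=\int(\phi')^2$ and $2c_\phi$. In particular, $\Phi(x_y)=O(1/k)$. For $\beta=O(1/k)$, we have $-\partial_\beta D=\frac14+O(1/k)$. It follows that
\[
\Phi(x_y)=\frac4{k^2}\sum_{i=1}^kc_iy_i^2+O(k^{-2}).
\]

Take $\mathcal X:=\{x_y:y\in\mathcal Y\}$ and $\Delta:=c_\phi/(4k)$. The map $y\mapsto x_y$ is affine. So, if $X=x_y$ has no atom of probability at least $1/2$, then \eqref{eq:spread} gives, for large $k$,
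\[
E\Phi(X)-\Phi(EX)=\frac4{k^2}\sum_ic_i\var(y_i)+O(k^{-2})\ge\frac{c_\phi}{k}-O(k^{-2})>2\Delta .
\]
By \eqref{eq:gap}, hypothesis (i) of Lemma~\ref{lem:lower} holds with $k_0=1$. For (ii), replace $F_1(t)$ by $F_1(t)\pm\epsilon t$, which keeps the profile in $K$. Lemma~\ref{lem:cox} gives the required increase. The divergence is $O(\epsilon^2)$, because the densities and the probability of surviving past time $1$ are at least $1/4$ and change by $O(\epsilon)$. Since $M\ge\ell$, we conclude that $\mathcal R_\ell(\Lambda)\gtrsim\Delta^2\asymp(\log\ell)^{-2}$.

\medskip
\emph{Proportional hazards.} Put $S_y:=1-2t/5-G_y$, and let $x_{y,\theta}$ be the profile with survival curves $S_y$ and $S_y^\theta$. Its densities are $f_0\in[0.33,0.47]$ and $f_1=\theta S_y^{\theta-1}f_0$. Hence $x_{y,\theta}\in K$ for all $\theta$ in a fixed neighborhood of $3/2$, and its effect is $\log\theta$. Take $\mathcal X:=\{x_{y,3/2}:y\in\mathcal Y\}$.

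Let $X=x_{y,3/2}$ have no atom of probability at least $1/2$. The profiles $EX$ and $x_{Ey,3/2}$ agree in arm $0$. In arm $1$, their survival curves differ by
\[
E\bigl[S_y(t)^{3/2}\bigr]-\{ES_y(t)\}^{3/2}\ge\tfrac38\var\{S_y(t)\},
\]
since $s^{3/2}$ has second derivative at least $3/4$ on $(0,1]$. By Lemma~\ref{lem:cox} and \eqref{eq:spread},
\[
E\Phi(X)-\Phi(EX)=\Phi(x_{Ey,3/2})-\Phi(EX)\gtrsim\int_0^1\var\{S_y(t)\}\,dt=\frac{\int\phi^2}{k^3}\sum_i\var(y_i)\gtrsim\frac1{k^2}.
\]
Thus (i) holds with $k_0=1$ and $\Delta$ a small constant multiple of $k^{-2}$. For (ii), replace $\theta=3/2$ by $3/2\pm\epsilon$, which preserves proportional hazards. The distribution functions and densities change by $O(\epsilon)$, so the divergence is $O(\epsilon^2)$. The two distribution functions in arm $1$ differ by
\[
S_y(t)^{3/2-\epsilon}-S_y(t)^{3/2+\epsilon}\gtrsim-\epsilon\log S_y(t)\gtrsim\epsilon t,
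\]
so Lemma~\ref{lem:cox} gives the required increase. Lemma~\ref{lem:lower} now gives a lower bound of order $\Delta^2\asymp(\log\ell)^{-4}$.
\end{proof}

\end{document}
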